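# Batches or Flows? Optimal Exploration in an Exponential Bandit Problem with Random Reporting Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time exponential bandit in which exploration has a linear cost and no capacity limit, and each success is reported after an independent lag with distribution $H$. Under regularity conditions on the lag density, a quadratic threshold separates continuous from staged exploration. If $H(t)/t^2\to\infty$ as $t\downarrow0$, no optimal plan contains a batch after the initial date. If $H(t)/t^2\to0$ and lags are short and light-tailed, every optimal plan is an infinite sequence of separate batches, spaced at intervals comparable to the lag, although there is no fixed cost. If $H$ vanishes like $t^k$ with $2<k<4$, only batches are used, whatever the length of the lag. We also give conditions for exploration to stop or to continue forever, and find the leading term of the loss from a short lag with finite mean.

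**Keywords:** exponential bandit; delayed feedback; staged experimentation; discrete time; second-order conditions.

## 1 Introduction

This paper asks when an agent who may experiment at any instant chooses to experiment in separate stages. The setting is the exponential bandit. A risky arm is either good or bad, only a good arm can produce a success, and exploration uses resources that would otherwise earn a safe return. We add one feature: a success becomes known only after a random lag. A compound must be assayed, a drill core analyzed, or a prototype tested in the field. Exploring while results are pending risks paying for unnecessary work, whereas waiting postpones the prize.

The literature usually settles timing by assumption, and the assumption matters. In continuous time with instant feedback, the agent explores at full intensity and stops at a cutoff belief (Keller et al. (2005)). In discrete time with divisible allocations, Hu and Zou (2024) show that she explores in ever smaller amounts and never stops. Their result arises because the outcome of a period's work stays hidden until the period ends, so their period stands for a reporting lag. If the calendar is removed and lags are random, do periods reappear?

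We find that the answer turns on the probability $H(t)$ of a very early report, and that the dividing line is $t^2$. Subject to regularity conditions on the density of $H$, Proposition 3 establishes the following.

- If $H(t)/t^2\to\infty$ as $t\downarrow0$, cumulative exploration is continuous after the initial date.
- If $H(t)/t^2\to0$ and lags are short with finite mean, the agent explores only at isolated dates until her belief is close to the cutoff. If the lag also has a light tail, she does so forever. The intervals between these dates are comparable to the lag.
- If $H$ vanishes like $t^k$ with $2<k<4$, she explores only at isolated dates, even when lags are long.

The threshold is easy to read when a report must pass through several steps of independent, identically and exponentially distributed duration. With one step, there is never a batch after the start. With three steps, there are only batches. With more steps the same is true if lags are short. Stages can therefore arise without setup costs, indivisibilities, agency problems, or an imposed calendar.

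Two further results complete the picture. First, the no-stopping result survives short, light-tailed lags, but sufficiently dispersed lags overturn it at priors near the cutoff. Second, a short lag with finite mean costs an amount proportional to the square root of its length. To leading order, the loss equals that in a discrete-time problem whose period lies between one and two mean lags.

### Related Literature

The closest economic model is that of Hu and Zou (2024), which we recover when the lag is fixed. Our cutoff belief and our formula for total exploration extend theirs. Morgan and Manning (1985) study sample sizes in search with given periods, and Perchet et al. (2016) study bandits restricted to a small number of batches. In our model the agent chooses whether to have batches at all.

Delayed responses in sequential experiments go back to Anderson (1964). Eick (1988) shows that they prevent a two-armed bandit from being a stopping problem, and Caro and Yoo (2010) study its indexability. Gordon et al. (2021) obtain effort cycles in a team whose members observe each other's successes with a delay. We are not aware of an earlier result that determines from the lag distribution whether optimal exploration is discrete or continuous.

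Our method owes most to work on interacting particles. Balagué et al. (2013) relate the dimension of an energy-minimizing measure to the behavior of the interaction at the origin. Carrillo et al. (2017) prove that minimizers are discrete when the interaction vanishes like a power above two, using a second-order test at three nearby points. We borrow that test for Proposition 3(ii). Their theorem does not apply here, because our objective is discounted and not quadratic. Diminishing returns also add a positive term to the second variation, which defeats the local test when $H$ vanishes faster than $t^4$. We overcome this by bounding the length of pauses and placing the third point at a distance. The sign condition in Proposition 4 is the counterpart of the clustering criterion of Likos et al. (2001).

## 2 The Model

Time is continuous and the discount rate is $r>0$. The risky arm is good with probability $\pi_0$. A *plan* is a locally finite measure $\mu$ on $[0,\infty)$, where $\mu(I)$ is the exploration carried out during $I$ if no success has been reported. Each unit costs $\ell>0$. We write $\Sigma$ for the support of $\mu$ and call an atom of $\mu$ a *batch*.

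A bad arm produces nothing. A good arm produces successes according to a Poisson process with intensity $\lambda\mu$. Each success is reported after a lag $\varepsilon\tau$. The variables $\tau>0$ are independent draws from a distribution function $H$, and $\varepsilon>0$ sets the time scale. We put $H=0$ on $(-\infty,0]$ and $\bar H=1-H$. At the first report, the agent receives a prize $B$ and the problem ends. Since she observes nothing before then, a plan is a complete strategy.

The length of the lag enters our conditions through the dimensionless number

$$\beta=\frac{\lambda rB\varepsilon}{\ell}.$$

By *short lags* we mean small $\beta$. Unless stated otherwise, we choose units so that $\lambda=\ell=\varepsilon=1$, and hence $\beta=rB$.

If the arm is good, the number of reports by date $t$ is Poisson with mean $Y_t=\int H(t-s)\,\mu(ds)$. The probability of no report and the posterior belief are therefore

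$$P_t=1-\pi_0+\pi_0e^{-Y_t},\qquad \pi_t=\frac{\pi_0e^{-Y_t}}{P_t}.$$

The expected discounted prize is $B-\beta\int_0^\infty e^{-rt}P_t\,dt$. The agent's payoff is thus $V(\mu)=B-J(\mu)$, where

$$J(\mu)=\int e^{-rt}P_t\,\nu(dt),\qquad \nu(dt)=\mu(dt)+\beta\,dt. \tag{1}$$

Let $h=Ee^{-r\tau}$. A small isolated experiment breaks even at the belief $\pi_{\min}$ given by

$$\frac1{\pi_{\min}}=Bh=\beta\int_0^\infty e^{-ru}H(u)\,du. \tag{2}$$

We assume $\pi_{\min}<\pi_0<1$, which implies $r<\beta$. The exploration needed to move the belief from $\pi_0$ to $\pi_{\min}$ is

$$A=\ln\left(\frac{\pi_0}{1-\pi_0}\,\frac{1-\pi_{\min}}{\pi_{\min}}\right).$$

## 3 The Variational Approach

The state of the problem includes the age of every pending experiment, so we work directly with plans. Except in Propositions 2 and 4, $H$ is continuous. Define the decreasing function $w(t)=\pi_0e^{-rt-Y_t}$ and the marginal net cost of exploring at $t$,

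$$\varphi(t)=(1-\pi_0)e^{-rt}+w(t)-\int w(u)H(u-t)\,\nu(du). \tag{3}$$

**Lemma 1** *An optimal plan exists. Under any optimal plan, $\varphi\ge0$ on $[0,\infty)$ and $\varphi=0$ on $\Sigma$. Moreover, if $\zeta$ is a signed measure on finitely many points of $\Sigma$ and $Z(t)=\int H(t-s)\,\zeta(ds)$, then*

$$2\int wZ\,d\zeta\le\int wZ^2\,d\nu. \tag{4}$$

**Proof.** Since $J(\mu)\ge(1-\pi_0)\int e^{-rt}d\mu$, a minimizing sequence has a vaguely convergent subsequence. Along it, $Y$ converges locally uniformly. The integrand in (1) is nonnegative, so the limit is optimal.

For a finite signed measure $\zeta$ with compact support,

$$J(\mu+\theta\zeta)=\int\left[(1-\pi_0)e^{-rt}+we^{-\theta Z}\right]d(\nu+\theta\zeta).$$

At $\theta=0$, the first derivative is $\int\varphi\,d\zeta$ and the second is $\int wZ^2d\nu-2\int wZ\,d\zeta$. Adding a point mass is always feasible, and so is removing part of $\mu$. As $\varphi$ is continuous, the first-order conditions follow.

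If $|\zeta|$ is bounded by a multiple of $\mu$, both signs of $\theta$ are feasible, and (4) holds. A point mass in $\Sigma$ is a limit of normalized restrictions of $\mu$ to shrinking intervals. Continuity of $H$ and $w$ then gives (4) as stated. ■

### 3.1 Basic properties of optimal plans

Whether exploration stops depends on how long a pending report may still take. Let

$$K(u)=\sup_{x\ge0,\ \bar H(x)>0}\frac{\bar H(x+u)}{\bar H(x)},$$

and define

$$\chi=\beta\int_0^\infty e^{-ru}H(u)\bar H(u)\,du,\qquad \chi^*=\beta\int_0^\infty e^{-ru}H(u)K(u)\,du.$$

**Proposition 1** *Suppose $\mu$ is optimal.*

*(i) Total exploration is finite, $0\in\Sigma$, and the limiting belief satisfies $\pi_\infty\le\pi_{\min}$. If the inequality is strict, $\Sigma$ is bounded.*

*(ii) If $\chi^*<1$, exploration never stops, $\pi_\infty=\pi_{\min}$, and total exploration equals $A$.*

*(iii) If $\chi>(e^A-1)/A$, exploration stops in finite time and $\pi_\infty<\pi_{\min}$.*

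**Proof.** (i) Comparing $\mu$ with stopping after $t$ gives $\int_{(t,\infty)}e^{-ru}P_u\,d\nu\le Be^{-rt}$. Hence $\int_{(t,\infty)}w\,d\nu\le Bw(t)/(1-\pi_0)$. If $\mu$ had infinite mass, $Y_t$ would diverge and $e^{rt}\varphi(t)$ would tend to $1-\pi_0>0$. Then $\Sigma$ would be bounded, a contradiction.

With finite mass, (2) and (3) give

$$\lim_{t\to\infty}e^{rt}\varphi(t)=P_\infty\left(1-\pi_\infty/\pi_{\min}\right).$$

Both claims about $\pi_\infty$ follow from Lemma 1. In particular, the zero plan is not optimal, so $V(\mu)>0$. Advancing the whole plan by $\min\Sigma$ multiplies $V$ by $e^{r\min\Sigma}$. Thus $0\in\Sigma$.

(ii) Suppose $\Sigma$ has a last point $T$, and let $z_u=\int\bar H(T+u-s)\,\mu(ds)$. Then $z_0>0$ and $z_u\le K(u)z_0$. By convexity, $e^{z_u}-1\le K(u)(e^{z_0}-1)$. Dividing the equation $e^{rT}\varphi(T)=0$ by $\pi_0e^{-Y_\infty}$ yields

$$\frac1{\pi_\infty}+e^{z_0}-1=\beta\int_0^\infty e^{-ru}H(u)e^{z_u}du\le\frac1{\pi_{\min}}+\chi^*(e^{z_0}-1).$$

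So $\pi_\infty>\pi_{\min}$, contrary to (i). Hence $\Sigma$ is unbounded, and (i) gives the rest.

(iii) Suppose $\pi_\infty=\pi_{\min}$. Then $\mu$ has mass $A$, so $Y_u\le AH(u)$. Dividing $\varphi(0)\ge0$ by $\pi_0e^{-A}$ yields

$$\frac1{\pi_{\min}}+e^A-1\ge\beta\int_0^\infty e^{-ru}H(u)e^{A\bar H(u)}du\ge\frac1{\pi_{\min}}+A\chi.$$

This contradicts the hypothesis. Now apply (i). ■

For a lag that is new better than used, meaning $\bar H(x+u)\le\bar H(x)\bar H(u)$, we have $\chi^*=\chi$. The test is then sharp apart from the boundary case. If $\chi<1$, the agent never stops at any prior. If $\chi>1$, she stops at all priors close enough to $\pi_{\min}$. Dispersed lags give her a reason to overshoot: several successes bring the first report sooner than one does.

We say that the lag has *half-life at most $\kappa$* if

$$\bar H(x+\kappa)\le\tfrac12\bar H(x)\quad\text{for all }x\ge0. \tag{5}$$

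This is our light-tail condition. It holds for some $\kappa$ whenever the hazard rate is eventually bounded away from zero. It implies $\chi^*\le2\beta\kappa$, so exploration never stops when such lags are short.

As a benchmark, consider a lag equal to $d$ with certainty. Plans supported on $\{0,d,2d,\dots\}$ give the problem of Hu and Zou (2024), with discount factor $e^{-rd}$ and with $B$ the excess value of the good arm. Their time endowment corresponds to a cap on $\mu((t-d,t])$ for all $t$.

**Proposition 2** *With a fixed lag $d$, every plan is weakly dominated by one supported on $\{0,d,2d,\dots\}$. This holds with or without the cap.*

**Proof.** We use random rounding, a standard device in scheduling. Let $T(x)$ be the date of the $x$-th unit of exploration, and let $\xi$ be the first successful unit. Then

$$V=E\left[Be^{-r(T(\xi)+d)}-\int e^{-rT(x)}\mathbf 1\{T(x)<T(\xi)+d\}\,dx\right].$$

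Draw $\theta\in(0,d)$ with density $re^{-r\theta}/(1-e^{-rd})$. Round each date $nd+y$, where $0\le y<d$, up to $(n+1)d$ if $y>\theta$ and down to $nd$ otherwise. This preserves every discount factor in expectation. The rounding is monotone and commutes with a shift by $d$, so it cannot increase the indicator. It also respects the cap. Hence some $\theta$ gives a payoff of at least $V$. ■

### 3.2 Batches or flows

With a random lag there is no evident calendar to round to. Our main result says when the agent creates one. We write $f$ for the density of $H$.

**Proposition 3** *Suppose $\mu$ is optimal.*

*(i) Let $H(t)/t^2\to\infty$ as $t\downarrow0$. Let $f$ be monotone on a right neighborhood of $0$ and Lipschitz on $[x,\infty)$ for every $x>0$. Then $\mu$ has no batch at any $t>0$.*

*(ii) Let $f$ be Lipschitz on $\mathbb R$, with $f(t)\sim\alpha t^{k-1}$ as $t\downarrow0$ for some $\alpha>0$ and $2<k<4$. Then $\mu$ consists only of batches, with finitely many in each bounded interval.*

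*(iii) Let $H(t)/t^2\to0$ as $t\downarrow0$ and $E\tau<\infty$. Let $f$ be bounded, and positive and nonincreasing on some half-line. For every $\eta>0$, there are positive constants $\bar\beta,c_1,c_2,c_3$, depending only on $H$ and $\eta$, with the following property. If $\beta\le\bar\beta$, every $t\in\Sigma$ with $\pi_t\ge(1+\eta)\pi_{\min}$ carries a batch of size at most $c_3\sqrt\beta$, and the next point of $\Sigma$ lies in $[t+c_1,\,t+c_2]$.*

*(iv) If, in addition, (5) holds for some $\kappa$, then (iii) holds with $\eta=0$. The entire plan is then an infinite sequence of batches at dates $0=t_0<t_1<\cdots$, with $c_1\le t_{n+1}-t_n\le c_2$, and their sizes sum to $A$.*

**Proof.** See Appendix. ■

Parts (i) and (ii) hold for all admissible $r$, $B$ and $\pi_0$. The constants in (iii) and (iv) are uniform in these parameters. In the original units, the intervals between batches lie between $c_1\varepsilon$ and $c_2\varepsilon$.

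To see where the exponent comes from, split a batch into two halves a time $\sigma$ apart. The second half can now be canceled if the first reports early, which saves an amount of order $H(\sigma)$. Moving the halves away from their best date costs an amount of order $\sigma^2$. This comparison suggests when a batch is stable. The harder task is to exclude a continuous flow in which no single date is better than its neighbors.

Table 1 applies the proposition to familiar distributions.

| Lag distribution | Optimal exploration | Restriction |
|---|---|---|
| Gamma or Weibull, shape below 2 | no batch after date 0 | none |
| Gamma or Weibull, shape in $(2,4)$ | only batches | none |
| Gamma or Weibull, any shape above 2 | infinite sequence of batches | short lags |
| Inverse Gaussian | infinite sequence of batches | short lags |
| Exponential plus a positive constant | infinite sequence of batches | short lags |
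| Lognormal | batches until the belief nears $\pi_{\min}$ | short lags |

Table 1: The form of every optimal plan. How short the lag must be depends on the distribution.

### 3.3 Optimal vs. steady exploration

We now ask how much the timing of exploration is worth. Keep $\lambda=\ell=1$, fix $r$, $B$ and $\pi_0\in(1/B,1)$, and let $\varepsilon\to0$. Define

$$p(x)=\pi_0e^{-x},\qquad \gamma(x)=(B-1)p(x)-(1-\pi_0),\qquad W(x)=\int_x^{A_0}\gamma,$$

where $\gamma(A_0)=0$. With instant feedback, $\gamma(x)$ is the net value of the $x$-th unit, and the agent's value is $W(0)$.

The risk of unnecessary work is measured by

$$\mathcal E(L)=\min_\rho\iint\bar H(|s-t|)\,\rho(ds)\rho(dt),$$

where $\rho$ ranges over probability measures on $[0,L]$. The minimum is attained because the kernel is lower semicontinuous.

**Proposition 4** *Suppose $E\tau<\infty$.*

*(i) The limit $\Delta=\lim_{L\to\infty}L\mathcal E(L)$ exists, and $E\tau\le\Delta\le2E\tau$. A fixed lag has $\Delta=E\tau$.*

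*(ii) The supremum $V_\varepsilon$ of the agent's payoff satisfies*

$$V_\varepsilon=W(0)-\sqrt{2r\Delta\varepsilon}\int_0^{A_0}\sqrt{p(x)W(x)}\,dx+o(\sqrt\varepsilon).$$

*(iii) If $H$ is continuous, $\Delta=2E\tau$ if and only if $E\sin(\omega\tau)\ge0$ for all $\omega>0$. This condition fails whenever $H(t)/t^2\to0$ as $t\downarrow0$.*

**Proof.** See Appendix. ■

By Propositions 2 and 4, the leading loss equals that of the uncapped discrete-time problem with period $\varepsilon\Delta$. A steady pace, meaning a uniform $\rho$, gives $2E\tau$ in place of $\Delta$. Uneven timing can therefore lower the leading loss by a factor of up to $\sqrt2$.

For a gamma lag with shape $k$ and unit scale, $E\sin(\omega\tau)=(1+\omega^2)^{-k/2}\sin(k\arctan\omega)$. A steady pace is thus optimal to leading order exactly when $k\le2$, in agreement with the threshold in Proposition 3.

## 4 Concluding Remarks

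Under the conditions of Proposition 3, the choice between discrete and continuous exploration is governed by the left end of the lag distribution. Two technologies with the same short mean lag can call for entirely different schedules. When early reports are rare enough, a model with periods describes what an unconstrained agent would do anyway.

Several questions remain. We have not determined whether batches occur when $H(t)$ is of exact order $t^2$. We do not know whether the short-lag assumption can be dropped when $H$ vanishes like $t^4$ or faster. Part (i) of Proposition 3 shows that cumulative exploration is continuous, but not that it has a density. Capacity limits under random lags are also left open.

## 5 Appendix

**Proof of Proposition 3.**

**Part (i).** For small $\sigma>0$, write $\nabla g(x)=g(x+\sigma)+g(x-\sigma)-2g(x)$. We use three facts:

- (a) $\sup_x[H(x+\sigma)-H(x)]^2=o(H(\sigma))$.
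- (b) $\nabla H(x)\ge-CH(\sigma)$ for a constant $C$ and all $x$.
- (c) $\nabla H(x)=o(H(\sigma))$ for each $x\ne0$.

If $f$ is nondecreasing near $0$, then $f$ is bounded and $\nabla H\ge-C\sigma^2$, which gives (a) and (b). If $f$ is nonincreasing near $0$, concavity bounds all increments of $H$ over length $\sigma$ by $CH(\sigma)$, which gives them again. Fact (c) holds because $\nabla H(x)=O(\sigma^2)$ for $x\neq0$.

Suppose $\mu(\{t\})>0$ with $t>0$. Lemma 1 gives $\nabla\varphi(t)\ge0$. Since $\mu$ is finite, (a) implies $\nabla w(t)=-w(t)\nabla Y_t+o(H(\sigma))$. Hence

$$\nabla\varphi(t)=-w(t)\int\nabla H(t-s)\,\mu(ds)-\int w(u)\nabla H(u-t)\,\nu(du)+o(H(\sigma)).$$

Both $\mu$ and $w\,d\nu$ are finite measures, and $\nabla H(0)=H(\sigma)$. By (b), (c) and Fatou's lemma,

$$\limsup_{\sigma\downarrow0}\frac{\nabla\varphi(t)}{H(\sigma)}\le-2w(t)\mu(\{t\})<0,$$

a contradiction.

**Part (ii).** Take $t_1<t_2<t_3$ in $\Sigma$, with $a=t_2-t_1$ and $b=t_3-t_2$. Apply (4) to

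$$\zeta=b\,\delta_{t_1}-(a+b)\,\delta_{t_2}+a\,\delta_{t_3}.$$

Because $f$ is Lipschitz, $|Z|$ is bounded by a constant times $ab(a+b)$. With $\psi(x)=H(x)/x$, inequality (4) becomes

$$w(t_3)\left[\psi(a+b)-\psi(b)\right]-w(t_2)\psi(a)\le C\,ab(a+b), \tag{6}$$

where $C$ does not depend on the three points. Note that $\psi(x)/x\to0$ as $x\downarrow0$, and that $w$ is Lipschitz.

Suppose $\Sigma$ accumulates at $t$ from the right. Fix $t_1=t$ and $t_3=t+D$, divide (6) by $a$, and let $t_2\downarrow t$. This gives $w(t+D)\psi'(D)\le CD^2$.

Suppose instead that $\Sigma$ accumulates at $t$ from the left. Fix $t_3=t$ and $t_1=t-D$, divide by $b$, and let $t_2\uparrow t$. This gives $w(t)\psi'(D)\le CD^2+C'\psi(D)$, where $C'$ is a Lipschitz constant of $w$.

In either case $D$ can be taken arbitrarily small. But $\psi'(D)\sim\alpha(1-1/k)D^{k-2}$ and $\psi(D)=O(D^{k-1})$, so both inequalities fail when $k<4$. Thus $\Sigma$ has no accumulation point.

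**Parts (iii) and (iv).** Below, "small $\beta$" means below a bound depending only on $H$ and $\eta$. Recall that $r<\beta$. We bound the exploration in a unit of time, then exclude long pauses, and finally exclude short ones.

*Step 1. There is $c_3$ such that, for small $\beta$, every closed interval of length one has mass below $M=c_3\sqrt\beta$.*

Choose $s_0>1$ with $c_0=H(s_0)-H(1)>0$, and choose $c_3$ with $c_0c_3^2>4s_0$. Suppose the claim fails, and let $t^*$ be the first date with $\mu([t^*-1,t^*])\ge M$.

Split $\mu=\mu_1+\mu_2$ at a date $t\in[t^*-1,t^*]$, dividing an atom if necessary. Here $\mu_1$ is carried by $[0,t]$, $\mu_2$ is carried by $[t,\infty)$, and each gives mass at least $M/2$ to $[t^*-1,t^*]$. Put

$$\nu_2=\mu_2+\beta\,du\ \text{ on }[t,\infty),\qquad J_2=\int e^{-ru}P_u\,d\nu_2,\qquad \bar J=Be^{-rt}P_t. \tag{7}$$

Postpone $\mu_2$ by $s_0$. For $u\ge t$, the new value of $Y$ at $u+s_0$ is $Y_u+g_u$, where

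$$g_u=\int\left[H(u+s_0-s)-H(u-s)\right]\mu_1(ds).$$

During the inserted pause, the probability of no report is at most $P_t$. Optimality of $\mu$ therefore implies

$$J_2\le(1-e^{-rs_0})\bar J+e^{-rs_0}\left[J_2-\int w(1-e^{-g})\,d\nu_2\right].$$

Since $J_2\ge B(1-\pi_0)e^{-rt}$, we have $\bar J-J_2\le Bw(t)$. Thus

$$\int w(1-e^{-g})\,d\nu_2\le s_0e^{rs_0}\beta\,w(t). \tag{8}$$

Now let $u\in[t,t^*]$. Then $g_u\ge c_0M/2$. Each interval $[t^*-j-1,t^*-j)$, $j\ge0$, has mass at most $M$. Hence

$$Y_u-Y_t\le M\sum_{j\ge0}\left[H(j+1)-H(j-1)\right]\le2M.$$

Substituting in (8) gives

$$e^{-r-2M}\,\frac M2\left(1-e^{-c_0M/2}\right)\le s_0e^{rs_0}\beta.$$

For small $\beta$, this contradicts the choice of $c_3$.

Summing over unit intervals in the same way, we obtain for all $v\ge0$

$$Y_{v+1}-Y_v\le2M,\qquad \mu([0,v])-Y_v\le M\sum_{j\ge0}\bar H(j). \tag{9}$$

*Step 2. Under (iii), there is $R>1$ such that, for small $\beta$, the interval $(v,v+R]$ meets $\Sigma$ whenever $\pi_v\ge(1+\eta/2)\pi_{\min}$.*

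Suppose it does not. By (9), the belief stays above $(1+\eta/4)\pi_{\min}$ until exploration resumes. By Proposition 1(i), exploration does resume, at some date $t\ge v+R$. Let $\mu_1$ and $\mu_2$ be the restrictions of $\mu$ to $[0,v]$ and $[t,\infty)$, and use the notation (7).

First compare $\mu_2$ with a single batch $a$ at $t$. Using $1-e^{-aH}\ge(1-e^{-a})H$ and (2), we get

$$\bar J-J_2\ge w(t)\left[\frac{1-e^{-a}}{\pi_{\min}}-\frac a{\pi_t}\right]\ge c_\eta Bh\,w(t). \tag{10}$$

Here $a$ is chosen so that $c_\eta=1-e^{-a}-a/(1+\eta/4)>0$.

Next advance $\mu_2$ by one unit of time. For $u\ge t$, the new value of $Y$ at $u-1$ is $Y_u-g_u$, where now

$$g_u=\int\left[H(u-s)-H(u-1-s)\right]\mu_1(ds)\le2M\bar H(u-v-1).$$

The contribution of $[t-1,\infty)$ to $J$ was at least $(e^r-1)\bar J+J_2$. It becomes $e^r[J_2+\int w(e^g-1)\,d\nu_2]$. Optimality, (10) and Step 1 give

$$c_\eta h\beta\le2e^{r+2M}M(M+\beta)\sum_{j\ge0}\bar H(R-1+j).$$

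We have $M^2=c_3^2\beta$, and $h\ge Ee^{-\beta\tau}\to1$ as $\beta\to0$. Since $E\tau<\infty$, the sum tends to zero as $R\to\infty$. Fixing $R$ large and then taking $\beta$ small gives a contradiction.

*Step 3. Under (5), if $\beta\kappa<1/4$, the interval $(v,v+3\kappa]$ meets $\Sigma$ for every $v\ge0$.*

By Proposition 1, $\Sigma$ contains $0$ and is unbounded. It suffices to rule out consecutive points $t_1<t_2$ of $\Sigma$ with $t_2-t_1\ge3\kappa$. Put

$$v_1=t_1,\qquad v_2=t_2-\kappa,\qquad q(v)=\pi_0e^{-Y_v},\qquad \Gamma(x)=H(x)-H(x-\kappa).$$

Let $D(v)=e^{rv}[\varphi(v+\kappa)-\varphi(v)]$. Lemma 1 gives $D(v_1)\ge0\ge D(v_2)$. By (3), $D$ is a constant plus the three terms

$$\begin{aligned}
I_1(v)&=e^{-r\kappa}q(v+\kappa)-q(v),\\
I_2(v)&=\beta\int_0^\infty e^{-rx}q(v+x)\Gamma(x)\,dx,\\
I_3(v)&=\int e^{-r(u-v)}q(u)\Gamma(u-v)\,\mu(du).
\end{aligned}$$

We compare each term at $v_1$ and $v_2$.

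Let $q^*=\pi_0e^{-\mu([0,t_1])}$. On $[t_1,t_2]$,

$$y(v):=q(v)-q^*=q^*\left(e^{z(v)}-1\right),\qquad z(v)=\int_{[0,t_1]}\bar H(v-s)\,\mu(ds).$$

By (5) and convexity, $y$ falls by at least half over each interval of length $\kappa$. With $y_1=y(t_1)>0$, it follows that

$$I_1(v_1)-I_1(v_2)\le\tfrac12y_1-y_1+\tfrac14y_1=-\tfrac14y_1. \tag{11}$$

For $x\ge\kappa$, condition (5) gives $\frac12\bar H(x-\kappa)\le\Gamma(x)\le\bar H(x-\kappa)$. Consequently,

$$\Gamma(x')\le\tfrac12\Gamma(x)\ \text{ for }x'\ge x+2\kappa,\qquad \int_x^\infty\Gamma\le2\kappa\,\Gamma(x). \tag{12}$$

Only dates $u\ge t_2$ enter $I_3(v_1)$ and $I_3(v_2)$. The first inequality in (12) thus gives

$$I_3(v_1)-I_3(v_2)\le-\tfrac12I_3(v_2). \tag{13}$$

Finally, $q(v_1+x)\le q^*+y_1$ for $x\ge0$, and $\int_0^\infty\Gamma=\kappa$. Since $q(s)\ge\pi_0e^{-\mu([0,s))}$, we also have

$$q^*-q(u)\le\int_{[t_2,u]}q\,d\mu\qquad\text{for }u\ge t_1.$$

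Fubini's theorem and the second inequality in (12) yield

$$I_2(v_1)-I_2(v_2)\le\beta\kappa\,y_1+2\beta\kappa\,I_3(v_2). \tag{14}$$

Adding (11), (13) and (14) gives the contradiction

$$0\le D(v_1)-D(v_2)\le-\left(\tfrac14-\beta\kappa\right)\left(y_1+2I_3(v_2)\right)<0.$$

*Step 4. Points of $\Sigma$ cannot be close together.*

Under (iii), take $t\in\Sigma$ with $\pi_t\ge(1+\eta)\pi_{\min}$, and take $R$ from Step 2. Under (iv), take any $t\in\Sigma$ and $R=3\kappa$. Let $f$ be positive and nonincreasing on $[x_0,\infty)$, where $x_0>0$.

Suppose $t'\in\Sigma$ and $\sigma=t'-t\in(0,1]$. Under (iii), (9) shows that $\pi_{t'+x_0}\ge(1+\eta/2)\pi_{\min}$ for small $\beta$. Step 2 or Step 3 therefore provides $u\in\Sigma$ with $x_0<u-t'\le x_0+R$. Put $c=\min\{1,\frac12f(x_0+R+1)\}$ and

$$\zeta=\frac{\delta_t-\delta_{t'}}{\sigma}+c\,(\delta_u-\delta_{t'}).$$

The corresponding function is

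$$Z(x)=\frac{H(x-t)-H(x-t')}{\sigma}-c\left[H(x-t')-H(x-u)\right].$$

It satisfies $Z(t)=0$, $Z(t')=H(\sigma)/\sigma$, and $Z(u)\ge2c-c=c$. By (9), $w(u)\ge w(t)/2$ for small $\beta$. Hence

$$2\int wZ\,d\zeta\ge w(t)\left[c^2-\frac{4H(\sigma)}{\sigma^2}\right]. \tag{15}$$

On the other hand, $Z$ vanishes before $t$, and

$$|Z(x)|\le(1+x_0+R)\,f^*(x-t-x_0-R-1),\qquad f^*(y)=\sup_{y'\ge y}f(y').$$

The function $f^*$ is bounded, nonincreasing, and integrable on $[0,\infty)$. Step 1 then gives

$$\int wZ^2\,d\nu\le C_1(M+\beta)\,w(t), \tag{16}$$

where $C_1$ depends only on $H$ and $R$.

For small $\beta$, (4), (15) and (16) imply $H(\sigma)/\sigma^2\ge c^2/8$. Since $H(\sigma)/\sigma^2\to0$ as $\sigma\downarrow0$, this forces $\sigma\ge c_1$ for a constant $c_1\in(0,1]$.

Thus $t$ has a successor in $\Sigma$, at a distance between $c_1$ and $c_2=R$. Beliefs decrease over time, so the same is true of every earlier point of $\Sigma$. Hence $t$ is isolated and carries a batch, whose size is bounded by Step 1. Under (iv), Proposition 1(ii) gives the total $A$. ■

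**Proof of Proposition 4.**

**Part (i).** Split a measure on $[0,L_1+L_2]$ at $L_1$ and discard the cross term. This gives

$$\mathcal E(L_1+L_2)\ge\min_\theta\left[\theta^2\mathcal E(L_1)+(1-\theta)^2\mathcal E(L_2)\right]=\left(\frac1{\mathcal E(L_1)}+\frac1{\mathcal E(L_2)}\right)^{-1}.$$

So $1/\mathcal E$ is nondecreasing and subadditive, and the limit exists by Fekete's lemma. The uniform measure gives $\Delta\le2E\tau$.

For the lower bound, write $\bar H(|s-t|)=\Pr(\tau>|s-t|)$. Given $\tau$, cover $[0,L]$ by $\lfloor L/\tau\rfloor+1$ half-open intervals of length $\tau$. The Cauchy–Schwarz inequality gives $\mathcal E(L)\ge E[\tau/(L+\tau)]$, so $\Delta\ge E\tau$. With a fixed lag, equal atoms spaced one lag apart attain this bound in the limit.

**Part (ii).** Let $T(x)$ be the date of the $x$-th unit, with $T(x)=\infty$ if that unit is never used. Let

$$z(x)=\int_0^x\bar H\left(\frac{T(x)-T(y)}\varepsilon\right)dy.$$

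The probability of no report by $T(x)$ is $1-\pi_0+p(x)e^{z(x)}$. The first report comes after the first success and no later than the report of that success. The expected prize therefore falls short of $B\int pe^{-rT}dx$ by an amount in $[0,Br\varepsilon E\tau]$. Uniformly over plans,

$$W(0)-V=\int_0^{A_0}(1-e^{-rT})\gamma\,dx+\int_0^\infty e^{-rT}p\,(e^z-1)\,dx+\int_{A_0}^\infty e^{-rT}|\gamma|\,dx+O(\varepsilon), \tag{17}$$

and every term is nonnegative.

*Lower bound on the loss.* It suffices to consider plans whose loss is $O(\sqrt\varepsilon)$. The first term of (17) then forces $T(x)\to0$ for every $x<A_0$.

Fix $A'<A_0$. Divide $[0,A']$ into blocks of equal width $a$, with endpoints $x_j$, and put $L_j=T(x_j)-T(x_{j-1})$. Keeping only pairs within the same block, the first two terms of (17) sum to at least

$$(1-o(1))\sum_j\left[rL_jW(x_j)+\tfrac12a^2p(x_j)\,\mathcal E(L_j/\varepsilon)\right].$$

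Since the loss vanishes, $L_j/\varepsilon\to\infty$, and so $\mathcal E(L_j/\varepsilon)\sim\Delta\varepsilon/L_j$. By the arithmetic–geometric mean inequality, the $j$-th bracket is at least $(1-o(1))\,a\sqrt{2r\Delta\varepsilon\,p(x_j)W(x_j)}$. Let $\varepsilon\to0$, then $a\to0$ and $A'\uparrow A_0$.

*Upper bound on the loss.* Divide $[0,A_0]$ into blocks of width $a$. Carry out block $j$ over an interval of length

$$L_j=a\sqrt{\frac{\varepsilon\Delta\,p(x_{j-1})}{2rW(x_{j-1})}},$$

using a rescaled minimizer $\rho_j$ for $\mathcal E(L_j/\varepsilon)$. After each block, pause for $a^2\sqrt\varepsilon$. The third term of (17) is zero, and the first is at most

$$\sum_jrL_jW(x_{j-1})+rA_0W(0)\,a\sqrt\varepsilon.$$

Other blocks contribute at most $A_0\bar H(a^2/\sqrt\varepsilon)$ to $z(x)$. This is $o(\sqrt\varepsilon)$ because $E\tau<\infty$.

The first-order condition for $\rho_j$ states that $\int\bar H(|s-t|)\,\rho_j(dt)=\mathcal E(L_j/\varepsilon)$ for $\rho_j$-almost every $s$. A unit's own block therefore contributes $O(\sqrt\varepsilon)$ to $z(x)$, uniformly almost everywhere. These contributions integrate over block $j$ to $\frac12a^2\mathcal E(L_j/\varepsilon)$. The second term of (17) is thus at most

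$$\sum_j\frac{a^2p(x_{j-1})\Delta\varepsilon}{2L_j}+o(\sqrt\varepsilon).$$

Substituting for $L_j$, the two sums add to $\sum_ja\sqrt{2r\Delta\varepsilon\,p(x_{j-1})W(x_{j-1})}$. Let $\varepsilon\to0$ and then $a\to0$.

**Part (iii).** The Fourier transform of $\bar H(|t|)$ is $2E[\sin(\omega\tau)]/\omega$. Suppose it is negative at some $\omega>0$. The density proportional to $1+\cos\omega t$ on $[0,L]$ then gives

$$\Delta\le2E\tau+\frac{E\sin(\omega\tau)}{\omega}<2E\tau.$$

If the transform is nonnegative, the continuous kernel $\bar H(|s-t|)$ is positive semidefinite. Apply the Cauchy–Schwarz inequality for this kernel to $\rho$ and to Lebesgue measure on $[-a,L+a]$. This gives

$$\left(2\int_0^a\bar H\right)^2\le\mathcal E(L)\,(L+2a)\,2E\tau.$$

Letting $L\to\infty$ and then $a\to\infty$ shows that $\Delta\ge2E\tau$.

Finally, positive semidefiniteness makes $\sqrt{H(|s-t|)}$ a pseudometric. Hence $H(x)\le n^2H(x/n)$ for every $x>0$ and every positive integer $n$. If $H(t)/t^2\to0$, this would force $H\equiv0$, which is impossible. ■
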